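# UNDOING NORMAL PERTURBATIONS ON AN UNKNOWN MANIFOLD: MINIMAX RATES AND A GAUSSIAN RESONANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometry-aware generative models smooth data by adding noise normal to its manifold. When the manifold is known, projection removes this noise. We study the case where only perturbed points are observed, so the manifold must be found from them. For Gaussian normal noise of any polynomially small size $\eta$, we determine the minimax rate for recovering the clean distribution, up to logarithmic factors, under every $\gamma$-Hölder integral probability metric with $0<\gamma\le1$. The rate has up to five phases and is not monotone in $\eta$. On a $d$-dimensional $\beta$-smooth manifold, the Wasserstein rate is the clean-data rate plus $\min\{\eta^\beta,(n\eta^{d-1})^{-1/2}\}$. The extra term comes from a resonance: ripples of frequency $1/\eta$ barely change the law of the data. To match it, we prove that the curvature of a closed submanifold always damps this resonance. Finally, we show that the resonance characterizes the Gaussian. Under every other rotation-invariant sub-Gaussian noise law, the clean Wasserstein rate is attainable at all of these noise levels.

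## 1 INTRODUCTION

The statistical theory of generative models on manifolds mostly concerns clean samples. For an $\alpha$-smooth density on an unknown $\beta$-smooth manifold of dimension $d$, the minimax rate under the $\gamma$-Hölder integral probability metric (IPM) is
$$n^{-1/2}+n^{-(\alpha+\gamma)/(2\alpha+d)}+n^{-\beta\gamma/d}$$
up to logarithms (Tang & Yang, 2023). Anonymous (2026) attain this rate with a diffusion model. They replace each data point $Z$ by
$$X=Z+\eta P_N(Z)\xi,\qquad \xi\sim\mathcal N(0,I_D),\tag{1}$$
where $P_N(Z)$ projects onto the normal space. They then learn the law of $X$ and project back onto the manifold. Both the perturbation and the projection use a manifold that is either known or estimated from a separate clean sample. They leave observational noise and the choice of perturbation open.

Equation (1) is also a classical model for data that lie near a manifold (Niyogi et al., 2011). In that reading, no clean sample exists. This leads to the question: *Can a normal perturbation be undone from the perturbed data alone, and does the Gaussian make this easy or hard?*

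Two effects compete. Raise a flat hypersurface by a small function $u$, and consider a point at signed distance $s$ from it. Moving the centre of the noise changes the log-density there by $su/\eta^2$. Tilting the normals focuses the noise and changes the log-density by $s\Delta u$. To first order, the total change is
$$s\,(\eta^{-2}u+\Delta u).\tag{2}$$
The second term makes fine detail more visible as the noise grows. At frequency $1/\eta$, however, the two terms cancel. Estimation therefore requires solving a Helmholtz equation at resonance on an unknown manifold.

Our contributions are as follows.

- We determine the minimax rate in model (1) for every $\gamma\in(0,1]$ and every polynomially small $\eta$, when $2\le\alpha\le\beta-1$ (Theorem 3.3). Its geometric part rises with $\eta$ to $n^{-\beta\gamma/(2\beta+d-1)}$ and then falls.
- We prove a stability inequality for the resonant frequencies that is uniform in $\eta$ (Lemma B.3). It needs no convexity or genericity assumption. The underlying reason is that a geodesic of a bounded submanifold cannot remain a straight line.
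- We show that the Gaussian is the only rotation-invariant sub-Gaussian law of $\xi$ that can slow the Wasserstein rate (Theorem 3.4). For example, drawing $\xi$ uniformly from a sphere removes the loss.

**Related Work** Niyogi et al. (2011) recover homology under Gaussian normal noise. Genovese et al. (2012a) study Hausdorff estimation under noise of fixed size that is uniform on the normal fibres. For general bounded normal noise, the upper bounds of Aamari & Levrard (2019) for the manifold and of Divol (2022) for the distribution contain an additive term of the size of the noise. Puchkin & Spokoiny (2022) obtain the rate $(\eta^2\log n/n)^{2/(d+4)}$ for $C^2$ manifolds under small, nearly normal noise. This is the analogue of our second phase, and our first stage uses their idea of iterated local averaging. For isotropic Gaussian noise, see Genovese et al. (2012b) and Qiao & Yao (2026). There the minimax risk cannot decrease with the noise level, because the statistician can always add more noise.

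The oscillating solutions of (2) are related to the non-uniqueness of principal curves found by Duchamp & Stuetzle (1996). Our stability inequality uses the multiplier method of Rellich (1940) and Morawetz (1961), and reflects the geometric control condition of Rauch & Taylor (1974). Our eigenvalue count is a uniform, finite-smoothness version of a bound of Hörmander (1968), proved with a multiplier from Perthame & Vega (1999). Selecting an estimate from a countable family of regular manifolds follows Anonymous (2026).

## 2 Preliminaries

Fix $1\le d<D$ and put $m=D-d$. We write $\widetilde O$, $\gtrsim_{\log}$ and $\asymp_{\log}$ for bounds that hold for large $n$ up to powers of $\log n$.

### 2.1 Geometric and distributional setup

**Assumption 2.1** (Manifold). *$\mathcal M\subset B(0,R_0)\subset\mathbb R^D$ is a compact $d$-dimensional submanifold without boundary, with reach at least $\rho$. Near each $z\in\mathcal M$, it is the graph over the ball of radius $\rho/4$ in $T_z\mathcal M$ of a map with $C^\beta$ norm at most $L_0$.*

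**Assumption 2.2** (Density). *The target is $p_*=f\,d\mathrm{vol}_{\mathcal M}$, where $f\ge f_{\min}>0$ has $C^\alpha$ norm at most $L_0$ in these charts, and $2\le\alpha\le\beta-1$.*

Let $\mathcal P$ be the class of such laws. For lower bounds, we take $R_0$, $L_0$ and $1/f_{\min}$ sufficiently large in terms of the other parameters.

### 2.2 Hölder integral probability metrics

For $\gamma\in(0,1]$, let $[\psi]_\gamma$ be the $\gamma$-Hölder seminorm and set
$$d_\gamma(\mu,\nu)=\sup_{[\psi]_\gamma\le1}\Big|\int\psi\,d\mu-\int\psi\,d\nu\Big|.$$
Thus $d_1$ is the Wasserstein distance $W_1$. We measure the error of a manifold estimate $\mathcal M'$ by the Hausdorff distance $d_H$ and by
$$e(\mathcal M')=\Big(\int\operatorname{dist}(z,\mathcal M')^2\,p_*(dz)\Big)^{1/2}.$$

### 2.3 Normal perturbation as an observation model

We observe $n$ independent copies of $X=Z+\eta P_N(Z)\xi$, where $Z\sim p_*$ and $\xi$ is independent of $Z$. The level $\eta$, the law of $\xi$ and the class $\mathcal P$ are known. The manifold and the density are unknown. The minimax risk is
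$$\mathfrak R_n(\eta,\gamma)=\inf_{\widehat p}\sup_{p_*\in\mathcal P}\mathbb E\,d_\gamma(\widehat p,p_*).$$
We abbreviate $r_n(\gamma)=n^{-1/2}+n^{-(\alpha+\gamma)/(2\alpha+d)}$. Up to logarithms, $r_n(1)$ is the clean-data rate in $W_1$.

## 3 Main results

### 3.1 Assumptions

**Assumption 3.1.** *The law of $\xi$ is fixed and rotation invariant, with $\mathbb E\xi\xi^\top=I_D$ and $\mathbb Ee^{c|\xi|^2}<\infty$ for some $c>0$. The noise level satisfies $0\le\eta\le n^{-c_*}$, where $c_*>0$ is an arbitrary fixed number.*

All bounds are uniform over this range of $\eta$. Put $\eta_1=n^{-1/(2\beta+d-2)}$ and $\eta_2=n^{-1/(2\beta+d-1)}$, and define
$$
\varepsilon_n(\eta)=\begin{cases}
n^{-\beta/d},&\eta\le n^{-\beta/d},\\
(\eta^2/n)^{\beta/(2\beta+d)},&n^{-\beta/d}\le\eta\le\eta_1,\\
\eta^\beta,&\eta_1\le\eta\le\eta_2,\\
(n\eta^{d-1})^{-1/2}\vee(n\eta^2)^{-\beta/(2\beta+d-4)},&\eta\ge\eta_2.
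\end{cases}\tag{3}
$$

### 3.2 Manifold Estimation

**Theorem 3.2** (Manifold recovery). *Under Assumptions 2.1, 2.2 and 3.1, there is an estimator $\widehat{\mathcal M}$, a smooth manifold with uniform reach and $C^\beta$ bounds, such that with probability $1-O(n^{-a})$ for every $a$,*
$$e(\widehat{\mathcal M})=\begin{cases}\widetilde O(\varepsilon_n(\eta)),&\xi\text{ Gaussian},\\ \widetilde O(n^{-1/2}+n^{-\beta/(2\beta+d-2)}),&\xi\text{ not Gaussian}.\end{cases}$$

The proof is in Appendix B. The first two lines of (3) are the noiseless rate and the regression rate. In the third line, ripples of frequency $1/\eta$ cannot be estimated even at height $\eta^\beta$, the largest that smoothness allows. In the fourth, they become estimable through their interaction with curvature. There are about $\eta^{1-d}$ resonant modes, and each contributes variance $1/n$. The last term is the cost of estimating still finer detail from the term $\Delta u$ in (2). It can dominate only when $d\ge5$.

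### 3.3 Distribution Estimation

**Theorem 3.3** (Minimax rate under Gaussian perturbation). *Under Assumptions 2.1, 2.2 and 3.1, if $\xi\sim\mathcal N(0,I_D)$, then for every $\gamma\in(0,1]$,*
$$\mathfrak R_n(\eta,\gamma)\asymp_{\log}n^{-1/2}+n^{-\frac{\alpha+\gamma}{2\alpha+d}}+\varepsilon_n(\eta)^\gamma .$$

**Theorem 3.4** (Only the Gaussian resonates). *Under Assumptions 2.1, 2.2 and 3.1,*
$$\mathfrak R_n(\eta,1)\asymp_{\log}\begin{cases}r_n(1)+\min\{\eta^\beta,(n\eta^{d-1})^{-1/2}\},&\xi\text{ Gaussian},\\ r_n(1),&\xi\text{ not Gaussian}.\end{cases}$$

Appendices C and D prove the upper and lower bounds.

For example, take $d=\beta=3$ and $\alpha=2$, so that the clean $W_1$ rate is $n^{-3/7}$. Gaussian normal noise preserves this rate for $\eta\le n^{-1/7}$, and again for $\eta\ge n^{-1/14}$. In between the rate is slower, and it reaches $n^{-3/8}$ at $\eta=n^{-1/8}$. Every other admissible law of $\xi$ gives $n^{-3/7}$ throughout.

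**Remark 3.5.** *Anonymous (2026) use $\eta\asymp n^{-1/(2\alpha+d)}$, which lies in the second phase of (3). At this level, clean data are unnecessary for the optimal $W_1$ rate. They are necessary for the geometric term $n^{-\beta\gamma/d}$ when $\gamma$ is small. If $\alpha=\beta-1$, this level is exactly where the resonance begins to dominate.*

## 4 Discussion and Future Work

Normal noise carries information about the normal spaces, and this is often enough to remove it at no cost in $W_1$. The exception has a simple source. Stein's identity makes every statistic that is odd in the residual respond to displacement and to tilt in the same proportion. For any other noise law, the two responses can be separated.

Several questions remain. Our estimators search over a countable family of manifolds, so they are not computationally efficient, and they are not diffusion models. We need $\alpha\ge2$ and $\beta\ge3$, and we have not optimized logarithmic factors. We do not treat Gaussian noise of constant size, whose tails cross the reach. Beyond $\eta_2$, we control the manifold sharply only in mean square, and the Hausdorff rate there is left open.

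## APPENDIX

**Overview.** Section A fixes conventions and compares two nearby manifolds. Section B proves Theorem 3.2 by repeatedly halving the error of a pilot manifold, first by local averaging and then by solving a damped Helmholtz equation. Section C estimates the distribution. Section D proves the lower bounds, and Section E proves the technical lemmas.

## A CONVENTIONS AND GEOMETRY

Put $\ell=\log n$. Constants may depend on $\mathcal P$, $c_*$, $\gamma$ and the law of $\xi$, but not on $n$ or $\eta$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. An event holds *with high probability* (w.h.p.) if its complement has negligible probability. Note that $\widetilde O(\eta)=o(1)$.

In the upper bounds we condition $\xi$ on $|\xi|\le\ell$. This preserves rotation invariance. It changes the law of the sample, and each fixed moment of $\xi$, by a negligible amount. We split the sample into $\lceil\ell^4\rceil$ batches of size $n'\asymp n/\ell^4$. Each step uses fresh batches and is analysed conditionally on the earlier ones.

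**Pilots.** Fix a countable family of $C^\infty$ manifolds, called pilots. They satisfy Assumption 2.1 with fixed relaxed constants and approximate every admissible $\mathcal M$ arbitrarily well in $d_H$. Such approximations are obtained by mollifying successively in a bounded number of charts. To choose a pilot with given properties means to take the first one that has them, or a default if none does.

For a pilot $\mathcal M_0$, let $\Pi$ be the nearest-point projection and $R(x)=x-\Pi x$ the residual. Let $P_T^0,P_N^0$ be its tangent and normal projectors. Let $\mathrm{II}$ be its second fundamental form, and define $S_v$ by $\langle S_vt,t'\rangle=\langle\mathrm{II}(t,t'),v\rangle$. The symbol $\nabla$ denotes the induced connection on tangent and normal tensors, and indices refer to an orthonormal tangent frame.

Since $\beta\ge3$, the tensors $\mathrm{II}$ and $\nabla\mathrm{II}$ are uniformly bounded. So are the first two derivatives of $\Pi$ on a fixed tube. For a normal vector $v$ at $q$,
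$$D\Pi(q+v)=(I-S_v)^{-1}P^0_T(q).\tag{A.1}$$

**Lemma A.1.** *Let $\mathcal M_0$ be a pilot with $d_H(\mathcal M_0,\mathcal M)\le\bar\delta=o(1)$. Then $\mathcal M=\{q+W(q):q\in\mathcal M_0\}$ for a normal section $W$ with $\|W\|_\infty\le\bar\delta$ and $\|W\|_{C^2}\le C$. Write $A=\nabla W$, a map from tangent vectors to normal vectors, and $Q=\Pi Z$. Then:*

*(i) $\operatorname{Lip}W\le C\bar\delta^{1-1/\beta}$, $\ \|A\|_2\le C\|W\|_2^{1-1/\beta}$, and $\|A\|_4^2\le C\bar\delta^{1-2/\beta}\|W\|_2$.*

*(ii) $P_N(q+W(q))=P_N^0(q)-A-A^\top+O(|A|^2+|A||W|)$.*

*(iii) $Q$ has density $g=\widetilde fJ$ on $\mathcal M_0$, where $\widetilde f\ge f_{\min}$, $\|\widetilde f\|_{C^2}\le C$ and $\|J-1\|_{C^1}=o(1)$.*

*(iv) Put $X^0=Q+\eta P_N^0(Q)\xi$ and $X^s=X^0+s(X-X^0)$ for $s\in[0,1]$. Then $\Pi X^s$ has density at most $C$ on $\mathcal M_0$. Moreover, $|\Pi X-Q|\le C\ell\eta\bar\delta^{1-1/\beta}$.*

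*The representation and part (i) also hold with another pilot $\mathcal M'$ in place of $\mathcal M$. Its section $W'$ converges uniformly to $W$ as $\mathcal M'\to\mathcal M$.*

In this notation,
$$e(\mathcal M_0)=\|W\|_{L^2(g)},\quad e(\mathcal M')\le\|W'-W\|_{L^2(g)},\quad d_H(\mathcal M',\mathcal M)\le\|W'-W\|_\infty.\tag{A.2}$$

## B PROOF OF THEOREM 3.2

### B.1 First stage: local averaging

**Proposition B.1.** *For a large constant $K_1$, let*
$$\delta_1=\ell^{K_1}\big\{n^{-\beta/d}+(\eta^2/n)^{\beta/(2\beta+d)}+\eta^\beta\big\}.$$
*From $O(\ell)$ batches one can construct a pilot $\mathcal M_1$ with $d_H(\mathcal M_1,\mathcal M)\le\delta_1$ w.h.p.*

*Proof.* W.h.p., the points of one batch are within Hausdorff distance $\ell\eta+\widetilde O(n^{-1/d})$ of $\mathcal M$. A pilot within twice this distance of the batch has error at most $n^{-c}$. It therefore suffices to turn a pilot $\mathcal M_0$ with error at most $\delta$, where $\delta_1\le\delta=o(1)$, into one with error at most $\delta/2$.

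Put $r=\delta^{1/\beta}/\ell$. For large $K_1$,
$$\ell^2\eta\le r,\qquad n'r^d\ge\ell^2,\qquad \ell^2\eta\,(n'r^d)^{-1/2}=o(\delta).$$
By Lemma A.1(iv), $|\Pi X_i-Q_i|=o(\delta)$. For $a$ in a maximal $r$-separated subset of $\mathcal M_0$, define
$$\chi_i=(1-|\Pi X_i-a|/r)_+,\qquad \widehat W(a)=\frac{\sum_i\chi_iR(X_i)}{\sum_i\chi_i}.$$
W.h.p., both $\sum_i\chi_i$ and $\#\{i:|Q_i-a|\le2r\}$ are of order $n'r^d$ for every such $a$. Whenever $\chi_i>0$, Lemma A.1(i) gives
$$R(X_i)=W(Q_i)+(X_i-Z_i)+(Q_i-\Pi X_i)=W(a)+(X_i-Z_i)+o(\delta).$$

In the sum $\sum_i\chi_i(X_i-Z_i)$, replace $\chi_i$ by $(1-|Q_i-a|/r)_+$. This changes $\widehat W(a)$ by $O(\ell\eta\delta/r)=o(\delta)$. Given the $Z_i$, the new summands are independent, centred and bounded by $\ell\eta$. Hoeffding's inequality yields $\max_a|\widehat W(a)-W(a)|=o(\delta)$ w.h.p.

Choose a pilot $\mathcal M'$ with $d_H(\mathcal M',\mathcal M_0)<2\delta$ and $\max_a|W'(a)-\widehat W(a)|<\delta/4$. Every pilot close enough to $\mathcal M$ qualifies. Both $W$ and $W'$ vary by $O(\delta/\ell)$ over distance $r$. Hence $\|W'-W\|_\infty\le\delta/2$, and (A.2) applies. ∎

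For Gaussian noise and $\eta\le\eta_2$, we have $\delta_1=\widetilde O(\varepsilon_n(\eta))$. For any noise and $\eta\le\eta_1$, we have $\delta_1=\widetilde O(\eta_1^\beta)$. This proves Theorem 3.2 in these cases.

### B.2 Second stage: linearization

Assume now that $\eta\ge\eta_1$, so that $\delta_1=\widetilde O(\eta^\beta)$. All further pilots will satisfy $d_H(\mathcal M_0,\mathcal M_1)<2\delta_1$. Fix such a pilot with $e(\mathcal M_0)\le\delta$, where $n^{-1}\le\delta\le\delta_1$.

Put $E=\eta^{-2}|W|^2+|A|^2$. Lemma A.1(i), with $\bar\delta=3\delta_1$ and $\beta\ge3$, gives
$$\|E\|_2=\widetilde O(\eta\delta),\qquad \|E\|_1=\widetilde O(\delta^{2-2/\beta})=\widetilde O(\delta^{4/3}).\tag{B.1}$$

For a tensor field $\zeta$, write $|\zeta|_\eta=|\zeta|+\eta|\nabla\zeta|+\eta^2|\nabla^2\zeta|$.

**Lemma B.2** (Linearization). *Let $H(y)$ be $\omega(|y|^2)$, $\omega(|y|^2)y$ or $y\otimes y-I$, where $\omega$ is a fixed polynomial. Let $\zeta$ be a smooth normal tensor field of the same rank, and put $\Phi(x)=\langle\zeta(\Pi x),H(R(x)/\eta)\rangle$. With $y=P_N^0(q)\xi$,*
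$$\mathbb E\Phi(X)=\int_{\mathcal M_0}\mathbb E_\xi\Big[\langle\zeta,H(y)\rangle+\eta^{-1}\langle\zeta,DH(y)W\rangle-\eta\big\langle\nabla_{(I-\eta S_y)^{-1}A^\top y}\,\zeta,H(y)\big\rangle\Big]g\,dq+\mathrm{Rem}.\tag{B.2}$$
*The remainder is both $\widetilde O(\|\,|\zeta|_\eta\|_2\|E\|_2)$ and $\widetilde O(\|\,|\zeta|_\eta\|_\infty\|E\|_1)$.*

**A rough density estimate.** At each point $a$ of an $\ell^{-1}$-net of $\mathcal M_0$, divide the fraction of the $\Pi X_i$ lying in $B(a,\ell^{-1})$ by the volume of $\mathcal M_0\cap B(a,\ell^{-1})$. By Lemma A.1(iii)–(iv) and Hoeffding's inequality, w.h.p. this equals $\widetilde f(a)+o(1)$ uniformly in $a$.

Among smooth functions with $C^2$ norm at most a large constant, let $\widehat g$ minimize the maximal discrepancy from these values, up to $\ell^{-1}$. Then $\|\widehat g-\widetilde f\|_\infty=o(1)$. Interpolation with the $C^2$ bounds gives
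$$\|\log(g/\widehat g)\|_{C^1}=o(1).\tag{B.3}$$

From now on, inner products, adjoints and unmarked norms of fields refer to $L^2(\widehat g)$. Put
$$\|\zeta\|_\eta=\|\,|\zeta|_\eta\|,\qquad U=Wg/\widehat g,\qquad L=\nabla^*\nabla .$$
Let $(u_k)$ be an orthonormal basis of normal sections with $Lu_k=\lambda_k^2u_k$. We call $\lambda_k\ge0$ the frequency of $u_k$.

By the Gauss and Ricci equations, the tangent and normal curvature tensors are quadratic in $\mathrm{II}$. They are therefore bounded together with their first derivatives. Commuting derivatives and integrating by parts gives the Bochner estimates
$$\|\nabla^2u\|\le C(\|Lu\|+\|u\|),\qquad\|\nabla^3u\|\le C(\|\nabla Lu\|+\|Lu\|+\|u\|)\tag{B.4}$$
for tensor fields of fixed rank. The second follows by applying the first to $\nabla u$.

**Odd statistics.** Take $H(y)=\omega(|y|^2)y$. By rotation invariance, $\mathbb E\,DH(y)=aI$ and $\mathbb E\,H(y)y^\top=bI$ on the normal space, for some constants $a$ and $b$.

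In (B.2), expand $(I-\eta S_y)^{-1}=I+\eta S_y+\eta^2S_y^2(I-\eta S_y)^{-1}$. The term $\langle\zeta,H(y)\rangle$ and the contribution of $\eta S_y$ are odd in $y$, so they vanish. The last part of the expansion contributes a bilinear form in $(\nabla\zeta,\nabla W)$. Its coefficients and their first derivatives are $\widetilde O(\eta^3)$. Moving the derivative off $W$ bounds its integral by $\widetilde O(\eta\delta)\|\zeta\|_\eta$.

By (B.3), $g\nabla W=\widehat g\nabla U+o(1)|W|$. Together with (B.1), this gives
$$\mathbb E\Phi(X)=\big\langle U,(a\eta^{-1}-b\eta L)\zeta\big\rangle+o(\delta)\|\zeta\|_\eta.\tag{B.5}$$
For $H(y)=y$ we have $a=b=1$. The resulting operator is
$$\mathcal A=\eta^{-1}-\eta L,$$
and it may have a kernel.

**An even statistic.** Let $\xi$ be Gaussian. Take $H(y)=y\otimes y-I$ and a symmetric field $\zeta=B$. The first term of (B.2) is negligible. The second term, and the contribution of $I$ to the third, are odd in $y$. The contribution of $\eta S_y$ is computed from the Gaussian identity
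$$\mathbb E\,\langle v,y\rangle\langle v',y\rangle\,(y\otimes y-I)=v\otimes v'+v'\otimes v,$$
and equals $-2\eta^2\sum_{ij}\langle\nabla_iB,\mathrm{II}_{ij}\otimes\nabla_jW\rangle$.

Define operators $\mathcal C$ and $\mathcal B$ on normal sections by
$$\langle\mathcal Cu,B'\rangle=-\eta^2\int\sum_{ij}\langle\nabla_iB',\mathrm{II}_{ij}\otimes\nabla_ju\rangle\,\widehat g,\qquad\mathcal Bu=\mathcal Cu+(\mathcal Cu)^\top,\tag{B.6}$$
where $B'$ ranges over all smooth normal 2-tensors. Bounding the other terms as for (B.5), we obtain
$$\mathbb E\Phi(X)=\langle U,\mathcal B^*B\rangle+o(\delta)\|B\|_\eta.\tag{B.7}$$

For both kinds of statistic, Lemma A.1(iv) and $|R(X)|\le C\ell\eta$ give
$$\mathbb E\Phi(X)^2=\widetilde O(\|\zeta\|^2).\tag{B.8}$$

### B.3 Second stage: inversion

Let $\mathsf S$ be the spectral projection of $L$, acting on symmetric normal 2-tensors, onto frequencies at most $K_0/\eta$. By (B.4), every $B$ in its range satisfies
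$$\|\mathcal B^*B\|\le C\|B\|_\eta\le C_{K_0}\|B\|.\tag{B.9}$$
Hence $\mathcal D=\mathsf S\mathcal B$ extends to an operator on $L^2$ of norm at most $C_{K_0}$.

The next lemma says that the even statistic detects every mode that the odd one misses.

**Lemma B.3** (Curvature damps the resonance). *For a sufficiently large constant $K_0$, every smooth normal section $u$ satisfies*
$$\|u\|\le C\big(\|\mathcal Au\|+\|\mathcal Du\|\big).$$

**Lemma B.4** (Number of modes). *For every $\lambda\ge0$, $\ \#\{k:\lambda\le\lambda_k\le\lambda+1\}\le C(1+\lambda)^{d-1}$.*

Put $\Lambda=\ell\delta^{-1/\beta}$. For each $\phi$ in the span of $\{u_k:\lambda_k\le\Lambda\}$, we construct a statistic $T_\phi$, linear in $\phi$, such that
$$\mathbb ET_\phi(X)=\langle U,\phi\rangle+o(\delta)\|\phi\|.\tag{B.10}$$
We also bound the total second moment $\mathcal V=\sum_{\lambda_k\le\Lambda}\mathbb ET_{u_k}(X)^2$.

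**Gaussian noise.** Let $\mathcal G=\mathcal A^2+\mathcal D^*\mathcal D$. Lemma B.3 gives $\mathcal G\succeq c(I+\mathcal A^2)$, so $\mathcal G^{-1}\preceq C(I+\mathcal A^2)^{-1}$. Set
$$\zeta=\mathcal A\mathcal G^{-1}\phi,\qquad B=\mathcal D\mathcal G^{-1}\phi.$$
These fields are smooth, and they satisfy
$$\mathcal A\zeta+\mathcal B^*B=\phi,\qquad\|\zeta\|^2+\|B\|^2=\langle\mathcal G^{-1}\phi,\phi\rangle\le C\|\phi\|^2.$$
By (B.9), $\|B\|_\eta+\|\mathcal A\zeta\|\le C\|\phi\|$. Since $\eta^2L\zeta=\zeta-\eta\mathcal A\zeta$, estimate (B.4) also gives $\|\zeta\|_\eta\le C\|\phi\|$.

Let $T_\phi$ be the sum of two statistics: the odd one with $H(y)=y$ and field $\zeta$, and the even one with field $B$. Then (B.5) and (B.7) give (B.10). By (B.8) and Lemma B.4,
$$\mathcal V=\widetilde O\Big(\sum_{\lambda_k\le\Lambda}\frac1{1+(\eta^{-1}-\lambda_k)^2(1+\eta\lambda_k)^2}\Big)=\widetilde O\big(\eta^{1-d}+\eta^{-2}\Lambda^{d-4}\big).$$
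Indeed, frequencies up to $2/\eta$ contribute $O(\eta^{1-d})$ to the sum, and the others contribute $O(\eta^{-2}\sum_{1/\eta\le j\le\Lambda}j^{d-5})$. In this case put
$$\bar\varepsilon=(n\eta^{d-1})^{-1/2}+(n\eta^2)^{-\beta/(2\beta+d-4)}.$$

**Non-Gaussian noise.** For $\omega(t)=t^j$ and the untruncated law of $\xi$, the constants in (B.5) are
$$a_j=\frac{m+2j}{m}\,\mathbb E|y|^{2j},\qquad b_j=\frac1m\,\mathbb E|y|^{2j+2}.$$
We have $a_0=b_0=1$. Suppose that $a_j=b_j$ for all $j$. Then $|y|^2$ has the moments of $\chi^2_m$, which determine its law. By rotation invariance, $y$ and then $\xi$ are Gaussian, a contradiction.

So the vectors $(a_j,b_j)$ span $\mathbb R^2$, and some polynomial $\omega$ gives $(a,b)=(1,-1)$. Let $T_\phi$ be the odd statistic with this $\omega$ and with $\zeta=(\eta^{-1}+\eta L)^{-1}\phi$. Then $\|\zeta\|_\eta\le C\|\phi\|$, so (B.5) gives (B.10). Since $\eta^{-1}+\eta\lambda^2\ge1\vee\lambda$, Lemma B.4 gives $\mathcal V=\widetilde O(1+\Lambda^{d-2})$. In this case put
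$$\bar\varepsilon=n^{-1/2}+n^{-\beta/(2\beta+d-2)}.$$

**Halving the error.** In both cases, $\mathcal V/n'=o(\delta^2)$ whenever $\delta\ge\ell^{K_2}\bar\varepsilon$ with $K_2$ large. From one batch, form
$$\widehat W=\sum_{\lambda_k\le\Lambda}\Big(\frac1{n'}\sum_iT_{u_k}(X_i)\Big)u_k.$$
By (B.3), $\|U-W\|=o(\delta)$. By Lemma A.1(i), the part of $W$ with frequencies above $\Lambda$ has norm at most $\|\nabla W\|/\Lambda=O(\delta/\ell)$. Together with (B.10), these bounds give $\mathbb E\|\widehat W-W\|^2=o(\delta^2)$.

Compute $\lceil\ell^2\rceil$ independent copies of $\widehat W$. W.h.p., more than half of them lie within $\delta/100$ of $W$. Keep a copy that lies within $\delta/50$ of more than half of the copies. It then lies within $3\delta/100$ of $W$.

Choose a pilot $\mathcal M'$ with $d_H(\mathcal M',\mathcal M_1)<2\delta_1$ and $\|W'-\widehat W\|<\delta/4$. Every pilot close enough to $\mathcal M$ qualifies. By (A.2) and (B.3), $e(\mathcal M')\le\delta/2$.

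Start from $\mathcal M_1$ with $\delta=\delta_1$, and repeat this step while $\delta\ge\ell^{K_2}\bar\varepsilon$. After $O(\ell)$ steps, the error is at most $\min\{\delta_1,\ell^{K_2}\bar\varepsilon\}$. This proves Theorem 3.2. ∎

## C PROOF OF THE UPPER BOUNDS IN THEOREMS 3.3 AND 3.4

Let $\mathcal M_0$ be the final pilot and $\delta$ its error bound. If $\eta<\eta_1$, this means $\mathcal M_0=\mathcal M_1$ and $\delta=\delta_1$. We construct $\widehat p$ with
$$\mathbb E\,d_\gamma(\widehat p,p_*)=\widetilde O(r_n(\gamma)+\delta^\gamma).\tag{C.1}$$

### C.1 Removing the bias of projection

We first find a weight $w(X)=\widetilde O(1)$ such that every $\varphi\in C^2(\mathbb R^D)$ satisfies
$$\big|\mathbb E[w(X)\varphi(\Pi X)]-\mathbb E\varphi(Z)\big|=\widetilde O\big(\delta\|\varphi\|_{C^1}+\delta^{4/3}\|\varphi\|_{C^2}\big).\tag{C.2}$$

If $\eta<\eta_1$, take $w=1$. Since $\ell\eta\le\delta^{1/\beta}$, Lemma A.1(iv) gives $|\Pi X-Z|\le C\delta$, and (C.2) follows.

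If $\eta\ge\eta_1$, let $N=\lceil1/c_*\rceil$. Because $m<D$, the law of $|y|^2$ has infinite support, so its moment matrices are invertible. Hence some polynomial $\omega$ satisfies
$$\mathbb E[\omega(|y|^2)|y|^{2j}]=\mathbf 1_{j=0},\qquad0\le j\le N.$$
By rotation invariance, $\omega(|y|^2)$ is then orthogonal to all homogeneous polynomials in $y$ of degrees $1,\dots,N$.

Take $w(x)=\omega(|R(x)|^2/\eta^2)$, and apply Lemma B.2 with $\zeta=\varphi|_{\mathcal M_0}$. Up to negligible errors, the terms of (B.2) behave as follows.

- The first term is $\mathbb E\varphi(Q)$, which is within $\delta\|\varphi\|_{C^1}$ of $\mathbb E\varphi(Z)$.
- The second term is odd in $y$ and vanishes.
- In the third term, the first $N$ terms of the Neumann series vanish. What remains is $\widetilde O(\eta^{N})\|\varphi\|_{C^1}$, and $\eta^N\le n^{-1}\le\delta$.
- The remainder is $\widetilde O(\delta^{4/3})\|\varphi\|_{C^2}$ by (B.1).

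This proves (C.2).

### C.2 Completion of the upper bounds

Take a bounded number of graph charts of $\mathcal M_0$, with affine coordinate maps $x_a:\mathbb R^D\to\mathbb R^d$. Take smooth ambient cutoffs $\chi_a\ge0$ supported in these charts, with uniform derivative bounds, that sum to one on a fixed tube around $\mathcal M_0$. Extend each chart parametrization to a Lipschitz map $G_a:\mathbb R^d\to\mathcal M_0$.

The measure $(x_a)_\#(\chi_ap_*)$ has a compactly supported density $g_a$. Its $C^\alpha$ norm is bounded because $\alpha\le\beta-1$. For $z\in\mathcal M\cap\operatorname{supp}\chi_a$,
$$|G_a(x_a(z))-z|\le C\operatorname{dist}(z,\mathcal M_0).\tag{C.3}$$

Let $(\phi_{jk})$ be a compactly supported $C^2$ orthonormal wavelet basis of $L^2(\mathbb R^d)$ with more than $\alpha$ vanishing moments. We include the scaling functions in level $j=0$. Put $t=n^{-1/(2\alpha+d)}\vee\delta^{1/3}$, and define
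$$\widehat c_{ajk}=\frac1{n'}\sum_iw(X_i)\,\chi_a(\Pi X_i)\,\phi_{jk}(x_a(\Pi X_i)),\qquad\widetilde p=\sum_a(G_a)_\#\Big(\sum_{2^{-j}\ge t}\sum_k\widehat c_{ajk}\phi_{jk}\,dx\Big).$$

Let $\|\psi\|_\infty+[\psi]_\gamma\le1$. At level $j$, there are $O(2^{jd})$ relevant indices $k$. The wavelet coefficients of $\psi\circ G_a$ are $O(2^{-j(\gamma+d/2)})$, and those of $g_a$ are $O(2^{-j(\alpha+d/2)})$. We split $\int\psi\,d(\widetilde p-p_*)$ into four parts and bound each uniformly in $\psi$.

1. *Geometry.* By (C.3) and Jensen's inequality, replacing $p_*$ by $\sum_a(G_a)_\#(g_a\,dx)$ costs $O(\delta^\gamma)$.
2. *Truncation.* Dropping the levels with $2^{-j}<t$ costs $O(t^{\alpha+\gamma})$. This is $O(r_n(\gamma)+\delta^\gamma)$, since $(\alpha+\gamma)/3\ge\gamma$.
3. *Bias.* Let $\psi_a$ be the truncated expansion of $\psi\circ G_a$, and put $\varphi=\chi_a\cdot(\psi_a\circ x_a)$. Then $\|\varphi\|_{C^i}=\widetilde O(t^{\gamma-i})$ for $i=1,2$. By (C.2), the bias is $\widetilde O(\delta t^{\gamma-1}+\delta^{4/3}t^{\gamma-2})=\widetilde O(\delta^\gamma)$.
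4. *Fluctuation.* Lemma A.1(iv) gives $\operatorname{Var}\widehat c_{ajk}=\widetilde O(1/n)$. The expected supremum over $\psi$ is therefore $\widetilde O\big(n^{-1/2}\sum_{2^{-j}\ge t}2^{j(d/2-\gamma)}\big)=\widetilde O(r_n(\gamma))$.

Let $\widehat p$ be a probability measure on $\overline B(0,R_0)$ that is nearest to $\widetilde p$, up to $1/n$, in the norm dual to $\|\psi\|_\infty+[\psi]_\gamma$. For probability measures on this ball, that norm is equivalent to $d_\gamma$. The loss is also bounded on the negligible event where the pilot construction fails. This proves (C.1).

Combining (C.1) with the error bounds from Section B gives the upper bound in Theorem 3.3. For Theorem 3.4, note that $\eta_1^\beta=n^{-\beta/(2\beta+d-2)}\le r_n(1)$, because $\alpha\le\beta-1$. This gives the non-Gaussian upper bound. Moreover, (3) shows that
$$\min\{\eta^\beta,(n\eta^{d-1})^{-1/2}\}\le\varepsilon_n(\eta)\le\eta_1^\beta+\min\{\eta^\beta,(n\eta^{d-1})^{-1/2}\}.$$
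So the Gaussian case of Theorem 3.4 follows from Theorem 3.3. ∎

## D PROOF OF THE LOWER BOUNDS

Fix a smooth closed hypersurface $\mathcal M_*$ of $\mathbb R^{d+1}\subset\mathbb R^D$ that has reach at least $2\rho$ and contains $[-2,3]^d\times\{0\}$. For $u$ supported in $[-1,2]^d$, let $\mathcal M_u$ be obtained by replacing this flat piece with the graph of $u$. Let $p_u$ be the uniform law on $\mathcal M_u$.

A diffeomorphism that is sufficiently $C^2$-close to the identity at most halves the reach (Federer, 1959, Theorem 4.19). Hence $p_u\in\mathcal P$ whenever $\|u\|_{C^\beta}$ is small. The test function $\operatorname{dist}(\cdot,\mathcal M_u)^\gamma$ gives
$$d_\gamma(p_u,p_{u'})\ge c\int|u-u'|^\gamma\,dx.\tag{D.1}$$

### D.1 Terms present at every noise level

These bounds hold for every law of $\xi$. Partition $[0,1]^d$ into cubes of side $t$. Let $b_j$ be the copies of a fixed nonzero smooth bump with mean zero, rescaled to these cubes without changing its height. Let $\sigma$ be a vector of signs.

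First fix the manifold $\mathcal M_*$, and take densities proportional to $1+c(nt^d)^{-1/2}\sum_j\sigma_jb_j$. They are admissible for $t=1$ and for $t\asymp n^{-1/(2\alpha+d)}$. Changing one sign changes the law of $Z$ by $O(1/n)$ in $\chi^2$ divergence. The same holds for $X$, since all these laws share one noise kernel.

The test function $ct^\gamma\sum_j(\sigma_j-\sigma_j')b_j$ shows that each differing sign contributes $c(nt^d)^{-1/2}t^{\gamma+d}$ to $d_\gamma$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives $\mathfrak R_n\ge c\,r_n(\gamma)$. This completes the non-Gaussian case of Theorem 3.4.

Next take $u=ct^\beta\sum_j\sigma_jb_j$ with $t\asymp n^{-1/d}$. All these manifolds have the same volume. Changing one sign therefore changes the law of $X$ by $O(1/n)$ in total variation. By (D.1) and Assouad's lemma, $\mathfrak R_n\ge cn^{-\beta\gamma/d}$.

### D.2 The Gaussian likelihood

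Let $\mathsf P_u$ be the law of $X$ under $p_u$, with the normal noise conditioned to have length at most $\ell\eta$. This conditioning has a negligible effect on the risk. Let $\overline{\mathsf P}$ be the corresponding law for $u=0$ with cutoff $2\ell\eta$. Suppose that $\|u\|_\infty\le\eta$ and that $\|u\|_{C^2}$ is small.

By the tubular change of variables, the density of $\mathsf P_u$ at $z+v$ is
$$\frac{(2\pi\eta^2)^{-m/2}\,e^{-|v|^2/2\eta^2}}{\operatorname{vol}(\mathcal M_u)\det(I-S_v)},$$
up to a factor negligibly close to one. Here $S_v$ is the shape operator of $\mathcal M_u$.

On the graph, let $s$ be the component of $v$ along $(-\nabla u,1)/\sqrt{1+|\nabla u|^2}$. Then
$$\operatorname{dist}(z+v,\mathcal M_*)^2=|v|^2+2su+O(u^2+s^2|\nabla u|^2),$$
$$-\log\det(I-S_v)=s\Delta u+O(|\nabla u|^2+s^2|\nabla^2u|^2).$$
Also, $\operatorname{vol}(\mathcal M_u)/\operatorname{vol}(\mathcal M_*)=1+O(\|\nabla u\|_\infty^2)$. Hence on the support of $\mathsf P_u$, the log-likelihood ratio $\mathcal L=\log(d\mathsf P_u/d\overline{\mathsf P})$ is bounded in absolute value, up to a negligible term, by
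$$\tau(u)=\ell\|\eta^{-1}u+\eta\Delta u\|_\infty+C\ell^2\big(\eta^{-1}\|u\|_\infty+\|\nabla u\|_\infty+\eta\|\nabla^2u\|_\infty\big)^2.$$

Moreover, $\mathbb E_ue^{-\mathcal L}=\overline{\mathsf P}(\operatorname{supp}\mathsf P_u)$ is negligibly close to one. So when $\tau(u)\le1/2$,
$$\mathrm{KL}(\mathsf P_u\|\overline{\mathsf P})=\mathbb E_u[\mathcal L+e^{-\mathcal L}-1]+\text{negligible}\le\tau(u)^2+\text{negligible}.\tag{D.2}$$

### D.3 Random ripples

We show that $\mathfrak R_n\gtrsim_{\log}\varepsilon^\gamma$ for each row of the following table. Together with Section D.1, this proves the lower bound in Theorem 3.3. The set $\Omega$ consists of all $k\in2\pi\mathbb Z^d$ with $k_1>0$ that satisfy the stated condition.

| Range of $\eta$ | $\varepsilon$ | $\lambda$ | Condition on $k$ | $\kappa$ |
|---|---|---|---|---|
| $n^{-\beta/d}\le\eta\le\eta_1$ | $(\eta^2/n)^{\beta/(2\beta+d)}$ | $\varepsilon^{-1/\beta}$ | $\lvert k\rvert\le\lambda$ | $\eta^{-1}$ |
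| $\eta\ge\eta_1$ | $\eta^\beta\wedge(n\eta^{d-1})^{-1/2}$ | $2/\eta$ | $\eta^{-1}\le\lvert k\rvert\le\eta^{-1}+\ell$ | $\ell$ |
| $\eta\ge\eta_1$ | $(n\eta^2)^{-\beta/(2\beta+d-4)}$ | $\varepsilon^{-1/\beta}$ | $\lvert k\rvert\le\lambda$ | $\eta\lambda^2$ |

In the first row $\lambda\le1/\eta$, and in the third $\lambda\ge1/\eta$. In both, $|\Omega|\asymp\lambda^d$. In the second row, $|\Omega|\asymp\ell\eta^{1-d}$. Direct substitution shows that every row satisfies
$$\varepsilon\lambda^\beta\le2^\beta,\qquad\varepsilon\le\eta,\qquad\varepsilon\kappa\le1,\qquad n\varepsilon^2\kappa^2\le C\ell|\Omega|,\tag{D.3}$$
$$\max_{k\in\Omega}\big|\eta^{-1}-\eta|k|^2\big|+\eta\lambda+\varepsilon(\eta^{-1}+\eta\lambda^2)^2\le C\kappa.\tag{D.4}$$

Let $b$ be a smooth cutoff that equals one on $[0,1]^d$ and is supported in $[-1,2]^d$. Put $\delta=\varepsilon/\ell^5$ and
$$u_\sigma(x)=\frac{\delta}{\sqrt{|\Omega|}}\,b(x)\sum_{k\in\Omega}\sigma_k\cos(k\cdot x),\qquad\sigma\in\{\pm1\}^\Omega.$$
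By Hoeffding's inequality on a polynomially fine grid, at least half of all sign vectors satisfy
$$\|\nabla^ju_\sigma\|_\infty\le C\ell\delta\lambda^j\quad(0\le j\le\lceil\beta\rceil),\qquad\|\eta^{-1}u_\sigma+\eta\Delta u_\sigma\|_\infty\le C\ell\delta\kappa.$$
For these vectors, (D.3) gives $\|u_\sigma\|_{C^\beta}=o(1)$ and $\|u_\sigma\|_\infty\le\eta$. By (D.4), $\tau(u_\sigma)\le C\ell^4\delta\kappa=o(1)$. Then (D.2) and (D.3) give
$$n\,\mathrm{KL}(\mathsf P_{u_\sigma}\|\overline{\mathsf P})=O(|\Omega|/\ell).$$

A Hamming ball of radius $|\Omega|/4$ contains at most a fraction $e^{-|\Omega|/8}$ of all sign vectors. So we can greedily select $e^{c|\Omega|}$ of the vectors above at pairwise Hamming distance at least $|\Omega|/4$.

The cosines are orthogonal on $[0,1]^d$, so any two selected vectors satisfy $\|u_\sigma-u_{\sigma'}\|_2^2\ge\delta^2/2$. By (D.1),
$$d_\gamma(p_{u_\sigma},p_{u_{\sigma'}})\ge\frac{c\,\|u_\sigma-u_{\sigma'}\|_2^2}{\|u_\sigma-u_{\sigma'}\|_\infty^{2-\gamma}}\gtrsim_{\log}\varepsilon^\gamma .$$
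Since $|\Omega|\to\infty$ and the divergences are $o(|\Omega|)$, Fano's inequality completes the proof. ∎

## E Proof of Technical Lemmas

### E.1 Proof of Lemma A.1

The reach bounds imply that tangent spaces at $\bar\delta$-close points of the two manifolds differ by $O(\sqrt{\bar\delta})$ (see, for example, Anonymous, 2026, Proposition D.2). So in a neighbourhood of fixed size of any point of $\mathcal M_0$, both manifolds are graphs over one ball. Write them as $G(x)=(x,u(x))$ and $G_0(x)=(x,u_0(x))$. Both maps have bounded $C^\beta$ norm.

Put $w=u-u_0$, so that $\|w\|_\infty\le C\bar\delta$. On a ball, the interpolation inequalities give
$$\|w\|_{C^j}\le C\bar\delta^{1-j/\beta}\ \ (j=1,2),\qquad\|\nabla w\|_2\le C\|w\|_2^{1-1/\beta},\qquad\|\nabla w\|_4^2\le C\|w\|_{C^2}\|w\|_2.$$
The first two follow by comparing $w$ with its Taylor polynomials on small cubes. The third is the Gagliardo–Nirenberg inequality (Nirenberg, 1959).

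The map $\Pi\circ G$ is bounded in $C^2$ and is $C^1$-close to $G_0$. Hence $\Pi:\mathcal M\to\mathcal M_0$ is a diffeomorphism, and its inverse $q\mapsto q+W(q)$ has bounded $C^2$ norm. We have
$$W\circ\Pi\circ G=R\circ G-R\circ G_0.$$
It follows that $|W|\asymp|w|$ and $|DW|\le C(|w|+|\nabla w|)$ at corresponding points. Summing over a bounded number of charts proves (i). Uniform convergence of the graph maps gives the last sentence of the lemma.

The differential of $q\mapsto q+W(q)$ is $t\mapsto(I-S_W)t+At$. So the tangent space of $\mathcal M$ is the graph of $A(I-S_W)^{-1}$, which gives (ii).

Part (iii) holds with $\widetilde f(q)=f(q+W(q))$ and $J=\det((I-S_W)^2+A^\top A)^{1/2}$. Since $A$ enters quadratically, $\|J-1\|_{C^1}\le C\|W\|_{C^1}=o(1)$.

For (iv), fix $\xi$ and $s$. Then $X^s=Q+h(Q)$ for a map $h$ with $\|h\|_\infty+\operatorname{Lip}h=o(1)$. Consequently
$$\Pi(q+h(q))-q=\int_0^1D\Pi(q+th(q))\,h(q)\,dt$$
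has Lipschitz constant $o(1)$. The map $q\mapsto\Pi(q+h(q))$ is therefore injective with a 2-Lipschitz inverse. This bounds the conditional density of $\Pi X^s$ given $\xi$, and hence its density.

Finally, $\Pi(Z+\eta P_N^0(Q)\xi)=Q$. By (i) and (ii), the point $Z+\eta P_N^0(Q)\xi$ is within $C\ell\eta\bar\delta^{1-1/\beta}$ of $X$. Since $\Pi$ is Lipschitz, this proves the last claim of (iv). ∎

### E.2 Proof of Lemma B.2

By Lemma A.1(ii),
$$X-X^0=W-\eta A^\top y-\eta AP_T^0\xi+\widetilde O(\eta E),\qquad|X-X^0|^2=\widetilde O(\eta^2E),$$
where all fields are evaluated at $Q$.

On the segment from $X^0$ to $X$ we have $|R|\le C\ell\eta$. There, $|D^j\Phi(x)|=\widetilde O(\eta^{-j})\,|\zeta|_\eta(\Pi x)$ for $j=1,2$. Taylor's formula gives
$$\Phi(X)=\Phi(X^0)+D\Phi(X^0)\big[W-\eta A^\top y-\eta AP_T^0\xi\big]+\widetilde O\Big(E(Q)\Big\{|\zeta|_\eta(Q)+\int_0^1|\zeta|_\eta(\Pi X^s)\,ds\Big\}\Big).$$
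Hölder's inequality and Lemma A.1(iv) give both bounds on the remainder. The term containing $P_T^0\xi$ has mean zero given $(Q,y)$.

It remains to compute $D\Phi$ at $q+\eta y$. A normal increment $W$ leaves $\Pi$ fixed and changes $R$ by $W$. This gives the second term of (B.2).

A tangential increment $t$ changes $\Pi$ by $t'=(I-\eta S_y)^{-1}t$, by (A.1). It changes $R$ by the tangent vector $t-t'$, so the normal covariant derivative of $R$ vanishes. Hence $D\Phi[t]=\langle\nabla_{t'}\zeta,H(y)\rangle$. Taking $t=-\eta A^\top y$ gives the third term. ∎

### E.3 Proof of Lemma B.3

**A multiplier identity.** Let $V$ be a Lipschitz tangent field and $\varphi$ a Lipschitz function. Write $\operatorname{div}_{\widehat g}V=\widehat g^{-1}\operatorname{div}(\widehat gV)$. All integrals here and in Section E.4 are with respect to $\widehat g\,dq$. For every smooth normal section $u$ and every $\lambda$,
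$$
\begin{aligned}
\big\langle(L-\lambda^2)u,\nabla_Vu+\varphi u\big\rangle={}&\int\sum_{ij}\nabla_iV_j\langle\nabla_iu,\nabla_ju\rangle+\int\Big(\varphi-\tfrac12\operatorname{div}_{\widehat g}V\Big)\big(|\nabla u|^2-\lambda^2|u|^2\big)\\
&+O\Big(\int(|V|+|\nabla\varphi|)\,|u||\nabla u|\Big).
\end{aligned}\tag{E.1}
$$
To see this, move $\nabla^*$ to the second factor and use
$$\sum_i\langle\nabla_iu,\nabla_i\nabla_Vu\rangle=\sum_{ij}\nabla_iV_j\langle\nabla_iu,\nabla_ju\rangle+\tfrac12V|\nabla u|^2+O(|V||u||\nabla u|),$$
where the error comes from the normal curvature. Then integrate $\tfrac12V(|\nabla u|^2-\lambda^2|u|^2)$ by parts.

In Steps 1 and 2, assume that $u$ has frequencies at most $2/\eta$. By (B.4), $\eta^j\|\nabla^ju\|\le C\|u\|$ for $j\le3$.

**Step 1: the position vector as a multiplier.** Take $V(q)=P_T^0(q)q$, $\varphi=\frac12\operatorname{div}_{\widehat g}V$ and $\lambda=1/\eta$. Then
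$$\nabla_iV_j=\delta_{ij}+\langle\mathrm{II}_{ij},q\rangle,\qquad(L-\lambda^2)u=-\eta^{-1}\mathcal Au.$$
Since $\mathcal M_0$ lies in a fixed ball, $V$, $\varphi$ and $\nabla\varphi$ are bounded. Multiplying (E.1) by $\eta^2$ gives
$$\eta^2\|\nabla u\|^2+\eta^2\int\sum_{ij}\langle\mathrm{II}_{ij},q\rangle\langle\nabla_iu,\nabla_ju\rangle\le C\|u\|\big(\|\mathcal Au\|+\eta\|u\|\big).$$

Apply (B.6) with $B'=(P_N^0q)\otimes u$. The second term on the left equals $-\langle\mathcal Cu,B'\rangle+O(\eta)\|u\|^2$, and $\|B'\|\le C\|u\|$. We also have $\|u\|^2=\eta^2\|\nabla u\|^2+\eta\langle\mathcal Au,u\rangle$. Absorbing the $O(\eta)$ terms yields
$$\|u\|\le C\big(\|\mathcal Au\|+\|\mathcal Cu\|\big).\tag{E.2}$$

**Step 2: symmetrization.** We have
$$\|\mathcal Bu\|^2=2\|\mathcal Cu\|^2+2\langle\mathcal Cu,(\mathcal Cu)^\top\rangle,\qquad\mathcal Cu=\eta^2\sum_{ij}\mathrm{II}_{ij}\otimes\nabla^2_{ij}u+O(\eta^2|\nabla u|).$$
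Therefore
$$\langle\mathcal Cu,(\mathcal Cu)^\top\rangle=\eta^4\int\sum_{ijkl}\langle\mathrm{II}_{ij},\nabla^2_{kl}u\rangle\langle\mathrm{II}_{kl},\nabla^2_{ij}u\rangle+O(\eta)\|u\|^2.$$

Two integrations by parts exchange $\nabla_k$ and $\nabla_i$ between the two copies of $u$. After commuting derivatives, two more exchange $\nabla_l$ and $\nabla_j$. Each error term contains a curvature tensor, or one derivative of $\mathrm{II}$ or $\widehat g$, and has at most three derivatives on the two copies of $u$ together. So the errors total $O(\eta)\|u\|^2$.

The resulting integrand is $\big(\sum_{ij}\langle\mathrm{II}_{ij},\nabla^2_{ij}u\rangle\big)^2\ge0$. Hence $2\|\mathcal Cu\|^2\le\|\mathcal Bu\|^2+C\eta\|u\|^2$.

Furthermore,
$$\|(I-\mathsf S)\mathcal Bu\|\le\frac{\eta}{K_0}\|\nabla\mathcal Bu\|\le\frac C{K_0}\|u\|,$$
where $C$ does not depend on $K_0$. For large $K_0$, inequality (E.2) therefore gives the lemma for sections with frequencies at most $2/\eta$.

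**Step 3: general sections.** Write $u=u'+u''$, where $u''$ contains the frequencies above $2/\eta$. Then $\|u''\|\le\eta\|\mathcal Au\|$ and $\|\mathcal Au'\|\le\|\mathcal Au\|$. By (B.9), $\|\mathcal Du'\|\le\|\mathcal Du\|+C\|u''\|$. Applying Step 2 to $u'$ finishes the proof. ∎

### E.4 Proof of Lemma B.4

We use two standard heat kernel facts. First, $|e^{-tL}u|\le e^{-tL_{\mathrm{sc}}}|u|$ pointwise, where $L_{\mathrm{sc}}=\nabla^*\nabla$ acts on scalar functions (Hess et al., 1980). Second, for $t\le1$ the Markov kernel of $e^{-tL_{\mathrm{sc}}}$ is at most $Ct^{-d/2}e^{-c|a-q|^2/t}$ (Saloff-Coste, 1992). The constants depend only on the bounds for curvature, volumes of small balls and $\widehat g$, so they are uniform over pilots. By Jensen's inequality,
$$|e^{-tL}u(a)|^2\le Ct^{-d/2}\int e^{-c|a-q|^2/t}|u(q)|^2.\tag{E.3}$$

Let $\mathcal E$ be the span of the $u_k$ with $\lambda\le\lambda_k\le\lambda+1$. It suffices to prove that
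$$|u(a)|^2\le C(1+\lambda)^{d-1}\|u\|^2\qquad(u\in\mathcal E,\ a\in\mathcal M_0).\tag{E.4}$$
Indeed, (E.4) gives $\sum_{u_k\in\mathcal E}|u_k(a)|^2\le Cm(1+\lambda)^{d-1}$, and integrating over $a$ bounds $\dim\mathcal E$. For $\lambda\le1$, (E.4) follows by applying (E.3) with $t=1$ to $e^Lu$. So assume $\lambda\ge1$.

Fix $a$ and a radius $s\ge1/\lambda$. Put $r=|q-a|$, and use (E.1) with
$$V=\frac{P_T^0(q)(q-a)}{r\vee s},\qquad\varphi=\frac{d-1}{2(r\vee s)}.$$
The reach bound gives $|P_N^0(q)(q-a)|\le Cr^2$. Differentiating $V$, we find
$$\nabla V\succeq\big(s^{-1}\mathbf 1_{r<s}-C\big)I,\qquad\varphi-\tfrac12\operatorname{div}_{\widehat g}V=-\frac1{2s}\mathbf 1_{r<s}+O(1).$$

For $u\in\mathcal E$, we have $\|(L-\lambda^2)u\|\le3\lambda\|u\|$ and $\|\nabla u\|\le2\lambda\|u\|$. Write $\mathsf e=|\nabla u|^2+\lambda^2|u|^2$. Then (E.1) gives
$$\frac1s\int_{r<s}\mathsf e\le C\lambda^2\|u\|^2+\frac C\lambda\int_{r>s}\frac{\mathsf e}{r^2}.$$

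Let $\mathsf m$ be the supremum of the left side over $s\ge K/\lambda$, which is finite. For such $s$, a decomposition into dyadic annuli bounds the last term by $C\mathsf m/(\lambda s)\le C\mathsf m/K$. Taking $K$ to be a large constant gives $\mathsf m\le C\lambda^2\|u\|^2$. Consequently,
$$\int_{r<s}|u|^2\le Cs\|u\|^2\qquad(u\in\mathcal E,\ s\ge1/\lambda).\tag{E.5}$$

Finally, write $u=e^{-L/\lambda^2}u'$, where $u'\in\mathcal E$ and $\|u'\|\le e^4\|u\|$. Apply (E.3) with $t=\lambda^{-2}$, and sum (E.5) for $u'$ over dyadic annuli. This gives $|u(a)|^2\le C\lambda^{d-1}\|u\|^2$, which is (E.4). ∎
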